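# Exact Convergence Rates of Polynomial Kernel Discriminants for Normal Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The population discriminant for an inhomogeneous polynomial kernel solves a generalized eigenvalue problem in the class moments. We determine how fast its solution approaches the optimal discriminant as the degree $N$ grows, for any number of normal classes in any dimension. The rate is set by the complex zeros of the mixture density. The logarithm of the gap in the Rayleigh quotient has order $-N^{1/2}$, $-N^{2/5}$ or $-N^{1/3}$ according to the shape of the Bayes boundary, and no other order occurs. For two classes we find the leading constant in closed form. We also prove that, unless the Bayes rule is constant, the excess error of the optimally thresholded discriminant has the same exponent and the same constant.

## 1 Introduction

Kernel discriminant analysis (Mika et al. 1999) maximizes the ratio of between-class to within-class variation over a space of nonlinear functions. Kim, Lee and Liang (2020) studied it at the population level. For two classes and the kernel $(1+x^{T}u)^N$, their Theorem 3.2 says that the coefficients of the discriminant solve $\Delta\Delta^{T}\nu=\lambda W\nu$. Here $\Delta$ lists the differences of the class moments up to order $N$, and $W$ is the pooled covariance matrix of the monomials. They use this solution to approximate the Gaussian kernel discriminant and show that its eigenvalue $\lambda_N$ is nondecreasing. They give no rate, and they leave open both the relation between $\lambda_N$ and the error rate and the case of several classes.

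This paper sharpens their theorem for normal classes, the model of their simulations, and addresses both questions in that model. Let $\lambda_\infty$ be the supremum of the quotient for the Gaussian kernel. Let $\mathcal E_N$ be the error of the degree $N$ discriminant with the best threshold, minus the Bayes error. For any two normal classes whose Bayes rule is not constant, we prove that each of

$$\lambda_\infty-\lambda_N,\qquad \lambda_{N+4}-\lambda_N,\qquad \mathcal E_N$$

equals $\exp\{-(\kappa+o(1))N^\gamma\}$, with one explicit constant $\kappa$. The exponent $\gamma$ is $1/2$ for a linear or elliptic Bayes boundary, $2/5$ for a parabolic one, and $1/3$ for a hyperbolic one. With more classes, the gap in the quotient obeys an exact variational formula, and the same three exponents are the only possibilities.

The limiting discriminant is classical. Otsu (1975) showed that the optimal nonlinear discriminants are combinations of the posterior probabilities. Restricted discriminants are least squares approximations to them; see also Hastie, Tibshirani and Buja (1994). The closest rate that we know under a normal mixture is that of Alghamdi and Calmon (2021). For certain symmetric location mixtures on the line, they show that the error in approximating the posterior mean decays faster than every power of $N$.

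For one normal weight on the line, functions analytic in a strip have root-exponentially convergent Hermite expansions (Hille 1940, Boyd 1984, Wang and Zhang 2023). The upper bound on the gap for two classes with a common covariance can be deduced from that theory. In several variables, Koehler and Wu (2025) relate polynomial approximation to band-limited functions, an idea that we also use, and Bizeul and Klartag (2026) give the sharp algebraic rate for Sobolev functions under strongly log-concave laws. Our weight is a mixture with unequal covariances, and the posterior need not be analytic in any tube around $\mathbb R^d$. This is where the exponents $2/5$ and $1/3$ come from. The lower bound on $\mathcal E_N$ requires a separate argument, since a poor approximation to the posterior can still classify perfectly.

Section 2 reduces the eigenvalue problem to an approximation problem and collects estimates for polynomials. Section 3 derives the three theorems. Section 4 evaluates the constants in examples, and Section 5 discusses the scope of the results.

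## 2 Preliminaries

This section fixes the model and records the standard tools that we need.

### 2.1 Normal Classes

Consider $k\ge2$ distinct nonsingular normal laws $N(\mu_j,\Sigma_j)$ on $\mathbb R^d$ with priors $\pi_j>0$. Let $p_j=e^{q_j}$ be $\pi_j$ times the density of class $j$. Put $p=\sum_jp_j$ and $\eta_j=p_j/p$. The function $p$ is entire, and each derivative of $\eta_j$ grows at most polynomially on $\mathbb R^d$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(p)$. Let $\Pi_N$ be the orthogonal projection onto the space $\mathcal P_N$ of polynomials of degree at most $N$, and let $\Pi_\infty$ be the identity. Throughout, $T=\sqrt N$ and $N$ is large. Positive constants $c,C$ may depend on the model and on fixed auxiliary parameters, but not on $N$. The dot product is bilinear.

Define

$$Q(x)=\min_j\tfrac12x^T\Sigma_j^{-1}x,\qquad \sigma(\xi)=\max_j(\xi^T\Sigma_j\xi)^{1/2},\qquad h(y)=\max_{\sigma(\xi)\le1}\xi\cdot y .$$

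Thus $\sigma$ and $h$ are dual norms, and $\sqrt Q$ is Lipschitz. For real $x$ and $0\le s\le1$,

$$\log p(x)=-Q(x)+O(1+|x|),\quad |\nabla\log p(x)|\le C(1+|x|),\quad p(sx)\ge c\,p(x)e^{c(1-s)|x|^2}. \tag{1}$$

The last bound follows from $q_j(sx)-q_j(x)\ge(1-s)(c|x|^2-C)$.

### 2.2 Population Polynomial Discriminants

The between-class and within-class variations of $f$ are

$$B(f)=\sum_j\pi_j(\mathbb E_jf-\mathbb Ef)^2,\qquad W(f)=\sum_j\pi_j\operatorname{Var}_jf .$$

Let $\Lambda_N$ be the sum of the eigenvalues of $B$ relative to $W$ on $\mathcal P_N$ modulo constants. Define $\Lambda_\infty$ in the same way on $L^2(p)$. For two classes, $\Lambda_N=\pi_1\pi_2\lambda_N$. The Gaussian reproducing kernel Hilbert space is dense in $L^2(p)$ for every bandwidth (Steinwart and Christmann 2008), so also $\Lambda_\infty=\pi_1\pi_2\lambda_\infty$.

Put $e_j=(\eta_j-\pi_j)/\sqrt{\pi_j}$. For centered $f$ we have $B(f)=\sum_j\langle f,e_j\rangle^2$ and $B(f)+W(f)=\|f\|^2$. Hence the centered discriminants lie in the span of the $\Pi_Ne_j$. The nonzero eigenvalues of $B$ relative to $B+W$ are those of the Gram matrix $H_N$ of these functions, and

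$$\Lambda_N=\operatorname{tr}(\mathrm{Id}-H_N)^{-1}-k .$$

The eigenvalues of $H_\infty$ are less than one, because $W(f)>0$ for nonconstant $f$. For $N\le N'\le\infty$, the difference $H_{N'}-H_N$ is the Gram matrix of the $(\Pi_{N'}-\Pi_N)e_j$. Differentiating the trace along the segment from $H_N$ to $H_{N'}$ gives

$$\Lambda_{N'}-\Lambda_N\asymp\sum_j\|(\Pi_{N'}-\Pi_N)\eta_j\|^2 . \tag{2}$$

For two classes, write

$$\ell(x)=q_1(x)-q_2(x)=x^TAx+b\cdot x+\ell(0),\qquad \eta=\eta_1-\eta_2=\tanh(\ell/2),$$

where $A=\frac12(\Sigma_2^{-1}-\Sigma_1^{-1})$. Up to scale and shift, the discriminant of Kim, Lee and Liang is $f_N=\Pi_N\eta$.

### 2.3 Estimates for Polynomials

Mehler's formula for the Hermite polynomials states that, for $0<s<1$,

$$\sum_{\mathbf n}\frac{s^{|\mathbf n|}}{\mathbf n!}|He_{\mathbf n}(x+iy)|^2=(1-s^2)^{-d/2}\exp\Big(\frac{s|x|^2}{1+s}+\frac{s|y|^2}{1-s}\Big).$$

Choose $\log(1/s)=|y|/T+1/N$. It follows that $\sum_{|\mathbf n|\le N}|He_{\mathbf n}(x+iy)|^2/\mathbf n!\le CN^{d/2}e^{|x|^2/2+2T|y|}$. After standardizing class $j$, the Cauchy–Schwarz inequality gives, for $f\in\mathcal P_N$,

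$$|f(x+iy)|\le CN^{d/4}\|f\|\,p_j(x)^{-1/2}\exp\big(T|\Sigma_j^{-1/2}y|\big). \tag{3}$$

Taking the class with the largest $p_j(x)$, we get

$$|f(x+iy)|\le CN^{d/4}\|f\|\,p(x)^{-1/2}e^{CT|y|}. \tag{4}$$

We also need the best coefficient of $T$. The unit ball of $h$ is the convex hull of the ellipsoids $\{|\Sigma_j^{-1/2}y|\le1\}$. So $y$ is a convex combination of points $y_j$ with $|\Sigma_j^{-1/2}y_j|\le h(y)$. Fix a large $C_0$. With $z=x+iy$, the function $y\mapsto\log\sup_x|f(z)e^{-C_0z\cdot z}|$ is convex by the three lines theorem. Applying (3) at each $y_j$ yields

$$|f(x+iy)|\le CN^{d/4}\|f\|\exp\{Th(y)+C|x|^2+C|y|^2\}. \tag{5}$$

In the other direction, polynomials reproduce plane waves. For fixed $\delta\in(0,1)$,

$$\|e^{i\xi\cdot x}-\Pi_Ne^{i\xi\cdot x}\|\le Ce^{-cN}\qquad\text{if }\sigma(\xi)\le(1-\delta)T. \tag{6}$$

To see this, write $\xi=sv$ with $\sigma(v)=1-\delta/2$, so that $s^2\le(1-c)N$. When $X$ has density $p$, the density of $v\cdot X$ is at most $C$ times the standard normal density. Under the latter, the squared error of the degree $N$ Hermite expansion of $t\mapsto e^{ist}$ is the Poisson tail $\sum_{n>N}e^{-s^2}s^{2n}/n!\le e^{-cN}$.

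## 3 Polynomial Discriminants of High Degree

All our rates are expressed through

$$I=I_N=\min\{\,2\sqrt N\,h(y)+Q(x)\;:\;x,y\in\mathbb R^d,\ p(x+iy)=0\,\}. \tag{7}$$

The zero set is nonempty. Otherwise $p$, being entire of order at most two, would be the exponential of a polynomial. This is impossible because exponentials of polynomials with nonconstant differences are linearly independent.

Section 3.1 evaluates $I_N$. Sections 3.2 and 3.3 connect it to the Rayleigh quotient and to the error rate. Each of these sections ends with the theorem that it proves.

### 3.1 Zeros of the Mixture Density

#### 3.1.1 Two-Class Setting

Here $p(x+iy)=0$ exactly when $\ell(x+iy)=it$ for an odd multiple $t$ of $\pi$, that is,

$$\ell(x)=y^TAy,\qquad y\cdot\nabla\ell(x)=t. \tag{8}$$

For $\theta\in\{\pi,3\pi\}$, let $I(\theta)$ be the minimum in (7) over the zeros with $|t|\ge\theta$. Thus $I=I(\pi)$.

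If $A$ is semidefinite, label the classes so that $A\succeq0$, and choose linear coordinates with $\Sigma_1=\mathrm{Id}$. Then $\sigma=h=|\cdot|$ and $Q(x)=|x|^2/2$. In these coordinates, let $a$ be the largest eigenvalue of $A$, let $b_0$ be the projection of $b$ onto $\ker A$, and put $\beta=|b_0|$ and $\ell_0=\inf\ell$. If $A$ is indefinite, put

$$g=\max\{\sigma(2Av):\ v^TAv=0,\ Q(v)\le\tfrac12\}>0 .$$

We show that $I(\theta)\sim\kappa(\theta)N^\gamma$, with the values in Table 1.

**Table 1.** Exponents and constants for two classes.

| Case | Condition | $\gamma$ | $\kappa(\theta)$ |
|---|---|---|---|
| Linear | $A=0$ | $1/2$ | $2\theta/\beta$ |
| Elliptic | $A\succeq0,\ A\ne0,\ \beta=0$ | $1/2$ | $\{2(\ell_0+\sqrt{\ell_0^2+\theta^2})/a\}^{1/2}$ |
| Parabolic | $A\succeq0,\ A\ne0,\ \beta>0$ | $2/5$ | $\frac52\{\theta^2/(4a\beta)\}^{2/5}$ |
| Hyperbolic | $A$ indefinite | $1/3$ | $\frac32(2\theta/g)^{2/3}$ |

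In the linear case, $\beta$ is the Mahalanobis distance between the means, and the least $|y|$ allowed by (8) is $\theta/\beta$.

In the elliptic case, let $x_*$ minimize $\ell$, and write $A^{1/2}(x+iy-x_*)=u+iv$. Then (8) reads $|u|^2=|v|^2-\ell_0$ and $2u\cdot v=t$. Hence $4|v|^2(|v|^2-\ell_0)\ge\theta^2$, and

$$a|y|^2\ge|v|^2\ge\tfrac12\Big(\ell_0+\sqrt{\ell_0^2+\theta^2}\Big).$$

Equality is attained along a leading eigenvector of $A$. In both cases $I(\theta)=2T\min|y|+O(1)$, as claimed.

For the other two cases, put $\alpha=1/2$ and $g=2\sqrt{a\beta}$ in the parabolic case, and $\alpha=1$ in the hyperbolic case. As $\rho\to\infty$, the maximum of $\sigma(\nabla\ell)$ over $\{Q\le\rho^2/2\}$ is asymptotic to $g\rho^\alpha$ under either of the constraints $\ell=0$ and $|\ell|\le1$:

- In the parabolic case, $|\ell|\le1$ gives $x^TAx\le\beta\rho+C(x^TAx)^{1/2}+C$. Also $|\nabla\ell|\le2(a\,x^TAx)^{1/2}+C$. The resulting bound is asymptotically attained at zeros of $\ell$ of the form $-(1-o(1))\rho\,b_0/\beta+se$, where $e$ is a leading eigenvector.
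- In the hyperbolic case, every limit point $v$ of $x/\rho$ satisfies $v^TAv=0$ and $Q(v)\le1/2$. Conversely, let $v$ attain $g$. For bounded $s$ we have $\ell(\rho v+sAv)=\rho(2s|Av|^2+b\cdot v)+O(1)$, so $\ell$ vanishes at a point $\rho v+O(1)$.

Take a maximizer $x$ with $\ell(x)=0$, and choose $v$ with $h(v)=1$ and $v\cdot\nabla\ell(x)=\sigma(\nabla\ell(x))=:D$. The quadratic equation $\ell(x+sv)=i\theta$ has a root $s=i\theta/D+O(D^{-3})$. Therefore

$$I(\theta)\le(1+o(1))\min_{\rho>0}\Big\{\frac{2T\theta}{g\rho^\alpha}+\frac{\rho^2}2\Big\}=(1+o(1))\,\kappa(\theta)N^\gamma .$$

This is $o(T)$, so a minimizing zero has $y\to0$. By (8) it satisfies $|\ell(x)|\le1$ and $h(y)\ge\theta/\sigma(\nabla\ell(x))$. Hence $|x|\to\infty$, and the reverse inequality follows.

#### 3.1.2 Multi-Class Setting

Let $S(x)$ be the set of classes maximizing $q_j(x)$. We measure the steepness of the Bayes boundary by

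$$D(x)=\max_{j,m\in S(x)}|\nabla(q_j-q_m)(x)|,\qquad \Gamma(\rho)=1+\max_{|x|\le\rho}D(x).$$

The function $\Gamma$ is semialgebraic, and $1\le\Gamma(\rho)\le C(1+\rho)$. A positive semialgebraic function is asymptotic to a multiple of a power (Bochnak, Coste and Roy 1998). So $\Gamma(\rho)\asymp\rho^\alpha$ for large $\rho$, with $\alpha\in[0,1]$.

Fix a real $x$ and $j\in S(x)$, and put $F(w)=(p/p_j)(x+w)$. On a real unit segment starting at $x$, the function $\max_mq_m-q_j$ starts at zero and has boundedly many quadratic pieces. Its initial slope and its slope jumps are at most $\Gamma(|x|+1)$. Since $\operatorname{Re}q_m(u+iy)=q_m(u)+O(|y|^2)$, we obtain

$$F(0)\ge1,\qquad \log|F(w)|\le C+C|w|\,\Gamma(|x|+1)\quad(w\in\mathbb C^d,\ |w|\le1). \tag{9}$$

By the Schwarz lemma, every zero $x+iy$ of $p$ has $|y|\ge c/\Gamma(|x|+1)$.

Conversely, suppose that $\alpha>0$ and $\rho$ is large. Let $x,j,m$ attain $\Gamma=\Gamma(\rho)$, and let $v$ be the unit vector along $\nabla(q_j-q_m)(x)$. Up to $O(1)$, the second derivative of $\log F(sv)$ at $s=0$ is the variance of the numbers $v\cdot\nabla q_1(x),\dots,v\cdot\nabla q_k(x)$ under the posterior weights. It is at least $c\Gamma^2$, since $\eta_j(x)=\eta_m(x)\ge1/k$.

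If $F(sv)$ has no zero in $|s|<L/\Gamma$, then (9) and the Borel–Carathéodory inequality bound this derivative by $C(1+L)\Gamma^2/L^2$. This is a contradiction for a large constant $L$. So $p$ has a zero within $C/\Gamma$ of $x$. The two conclusions give

$$I_N\asymp\min_{\rho\ge1}(T\rho^{-\alpha}+\rho^2)\asymp N^{1/(2+\alpha)}.$$

When $\alpha=0$, the upper bound here comes from any fixed zero. Three observations now determine $\alpha$.

*If $D$ is unbounded, then $\alpha\ge1/2$.* Write $q_j-q_m=x^TA_{jm}x+b_{jm}\cdot x+c_{jm}$. Given $x$, let $V$ be the space of vectors annihilated by $A_{jm}$ and $b_{jm}$ for all $j,m\in S(x)$. Translation along $V$ preserves these differences and their gradients. Move $x$ toward its projection on $V^\perp$. If a new class enters $S(x)$, stop, redefine $V$, and repeat.

After at most $k$ steps we reach $x'\in V^\perp$ with $D':=D(x')\ge D(x)$. For $j,m\in S(x')$ we have $|A_{jm}x'|\le C(1+D')$, hence $|x'^TA_{jm}x'|\le C(1+D')^2$. The equality $q_j(x')=q_m(x')$ then gives $|b_{jm}\cdot x'|\le C(1+D')^2$. Thus $|x'|\le C(1+D')^2$ with $D'$ arbitrarily large, which proves the claim.

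*If one covariance dominates all the others, then $\alpha\le1/2$.* Say $\Sigma_1\succeq\Sigma_j$ for all $j$, so that $A_{1j}\succeq0$. For $j\in S(x)$, the inequality $q_1(x)\le q_j(x)$ gives $|A_{1j}x|^2\le Cx^TA_{1j}x\le C(1+|x|)$.

*If no covariance dominates, then $\alpha=1$.* Among the distinct quadratic forms defining $Q$, two are now strictly smallest on respective open sets. Join these sets by a segment $x(s)$. Somewhere along it the smallest quadratic changes. The difference of the adjacent pieces changes sign there, so it has a simple zero, and $Q(x(s))$ has a corner.

On the other hand, $-Q(x(s))$ is the uniform limit of $\rho^{-2}\max_jq_j(\rho x(s))$. These functions have bounded second derivatives on their pieces, and their slope jumps total $O(\rho^{\alpha-1})$. If $\alpha<1$, their limit has no corner.

We have proved the following.

**Theorem 3.1.** *For any $k\ge2$ distinct nonsingular normal classes, $I_N\asymp N^\gamma$ with $\gamma\in\{1/2,\,2/5,\,1/3\}$.*

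*(i) If no $\Sigma_j$ dominates all the others in the semidefinite order, then $\gamma=1/3$. Otherwise $\gamma=1/2$ when $D$ is bounded, and $\gamma=2/5$ when it is not.*

*(ii) For two classes, $I_N\sim\kappa N^\gamma$, with $\gamma$ and $\kappa=\kappa(\pi)$ as in Table 1.*

### 3.2 Rayleigh Quotient

Put $R=\sqrt I$ and $r_j=\eta_j-\Pi_N\eta_j$. By Theorem 3.1, $cT^{2/3}\le I\le CT$. In particular, powers of $N$ and factors $e^{O(R)}$ or $e^{O(\sqrt T)}$ are all $e^{o(I)}$.

#### 3.2.1 Upper Bound

Let $\varphi$ be a fixed smooth function whose derivatives of each order grow at most polynomially. Let $J\asymp I$, and suppose that $\varphi$ extends holomorphically, with $|\varphi|\le e^{o(I)}$, to

$$\mathcal D_J=\{x+iy:\ 2Th(y)+Q(x)<J\}.$$

We show that

$$\|\varphi-\Pi_N\varphi\|^2\le e^{-J+o(I)}. \tag{10}$$

The tool is the Fourier transform with a Gaussian window, as used in the study of analytic singularities (Sjöstrand 1982). Fix $\delta\in(0,1/4)$. Let $\varphi_0(x)=\varphi(x)\chi_0(x/T)$, where $\chi_0$ is smooth, compactly supported and equal to one on the unit ball. Define

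$$V(x,\xi)=(2\pi)^{-d}\int\varphi_0(x+u)\,e^{-\sqrt T\,u\cdot u/2-i\xi\cdot u}\,du,\qquad \varphi_1(x)=\int_{\sigma(\xi)\le(1-2\delta)T}V(x,\xi)\,d\xi .$$

Then $\int V(x,\xi)\,d\xi=\varphi_0(x)$ and $|\varphi_1|\le N^{O(1)}$.

For a standard normal vector $Z$,

$$\hat\varphi_1(\xi)=\hat\varphi_0(\xi)\Pr\{\sigma(\xi+T^{1/4}Z)\le(1-2\delta)T\}.$$

The integral of this probability over $\{\sigma(\xi)>(1-\delta)T\}$ is at most $e^{-cT^{3/2}}$, and $|\hat\varphi_0|\le N^{O(1)}$. Fourier inversion and (6) give $\|\varphi_1-\Pi_N\varphi_1\|\le e^{-cT^{3/2}}$, which is negligible.

It remains to bound $\|\varphi-\varphi_1\|^2$. By (1), the region $\{Q>(1-2\delta)J\}$ contributes at most $e^{-(1-2\delta)J+o(I)}$. For $x$ outside this region, put

$$\tau=\frac{(1-\delta)J-Q(x)}{2T},\qquad\text{so that}\qquad \frac{\delta J}2\le T\tau\le\frac J2 .$$

Given $\xi$, choose $v$ with $h(v)=1$ and $\xi\cdot v=\sigma(\xi)$. Take a centered cube of half-side $L=RT^{-1/8}$ with one axis along $v$. For $u$ in the cube, $Q(x+u)=Q(x)+o(I)$ and $\varphi_0(x+u)=\varphi(x+u)$. Hence $x+u-isv\in\mathcal D_J$ for $0\le s\le\tau$.

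Shift the integral over the cube by $-i\tau v$. The connecting sides and the exterior of the cube contribute at most $e^{-c\sqrt TL^2}$. Since $\tau=O(1)$,

$$|V(x,\xi)|\le e^{-\tau\sigma(\xi)+o(I)}+e^{-cIT^{1/4}} .$$

Use this for $|\xi|\le e^J$. For larger $\xi$, use the bound $|V|\le N^{O(1)}|\xi|^{-d-1}$ from integration by parts. Integration over $\{\sigma(\xi)>(1-2\delta)T\}$ gives

$$|\varphi(x)-\varphi_1(x)|^2\le e^{-2(1-2\delta)T\tau+o(I)}\le e^{-(1-3\delta)J+Q(x)+o(I)} .$$

Multiply by $p$ and integrate. As $\delta$ is arbitrary, (10) follows.

We apply (10) to $\eta_j$ with $J=(1-\delta)I$. Let $x+iy\in\mathcal D_J$, so that $|x|\le CR$ and $|y|\le C$. Choose $m\in S(x)$ and put $F(s)=(p/p_m)(x+sy)$. By (7), $F$ has no zero in the rectangle $|\operatorname{Re}s|<1$, $|\operatorname{Im}s|<1+\delta/2$. There $\log|F|<CR$, and $F(0)\ge1$.

Harnack's inequality for $CR-\log|F|$ gives $|F(i)|\ge e^{-O(R)}$. Since $|(p_j/p_m)(x+iy)|\le C$, we get $|\eta_j|\le e^{O(R)}$ on $\mathcal D_J$. Letting $\delta\to0$,

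$$\|r_j\|^2\le e^{-I+o(I)} . \tag{11}$$

#### 3.2.2 Lower Bound

We first pass from integrals to point values. Let $|x|\le CR$, and let $U_x$ be the unit ball at $x$. By (4) and Cauchy's estimates at radius $1/T$, for each fixed $n$ the Sobolev norm $\|r_j\|_{H^n(U_x)}$ is eventually at most $e^{C'I}$, with $C'$ independent of $n$. For $n>d/2$, the Gagliardo–Nirenberg inequality states that

$$|r_j(x)|\le C_n\|r_j\|_{L^2(U_x)}^{1-d/2n}\,\|r_j\|_{H^n(U_x)}^{d/2n}.$$

Since $n$ is arbitrary and $p$ varies by a factor $e^{O(R)}$ on $U_x$, we have, uniformly for $|x|\le CR$,

$$r_j(x)^2p(x)\le e^{o(I)}\Big(e^{-2I}+\int_{U_x}r_j^2\,p\Big). \tag{12}$$

Let $x_0+i\tau v$ attain (7), with $h(v)=1$ and $0<\tau\le C$. Take $j\in S(x_0)$, fix $\delta>0$, and put

$$\mathcal M=e^{-2I}+\int_{Q\le(1+\delta)I}r_j^2\,p,\qquad F(s)=e^{iTs}\Big(1-\frac{p\,\Pi_N\eta_j}{p_j}\Big)(x_0+sv).$$

The function $F$ is entire, and $F(i\tau)=e^{-T\tau}$ because $p$ vanishes at $x_0+i\tau v$.

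Consider the upper half-disc of radius $\sqrt R$, on which $|p/p_j|\le e^{o(I)}$. On its diameter $|F|=|r_j|\,p/p_j$, so (12) gives $|F|^2\le\mathcal Me^{Q(x_0)+o(I)}$. On its arc, (5) gives $|F|\le e^{CI}$, because $e^{iTs}$ cancels the growth $e^{T\operatorname{Im}s}$.

The harmonic measure of the arc from $i\tau$ tends to zero, and $\log\mathcal M=O(I)$. Subharmonicity of $\log|F|$ therefore gives

$$-2T\tau\le\log\mathcal M+Q(x_0)+o(I).$$

Since $2T\tau+Q(x_0)=I$, for every fixed $\delta>0$ we obtain

$$\max_j\int_{Q\le(1+\delta)I}r_j^2\,p\ \ge\ e^{-I-o(I)} . \tag{13}$$

Combining (2), (11) and (13) proves the next theorem.

**Theorem 3.2.** *For any $k\ge2$ distinct nonsingular normal classes, both*

$$\Lambda_\infty-\Lambda_N\qquad\text{and}\qquad\sum_j\|\eta_j-\Pi_N\eta_j\|^2$$

*equal $\exp\{-(1+o(1))I_N\}$. In particular, for two classes, both $\lambda_\infty-\lambda_N$ and $\|\eta-f_N\|^2$ equal $\exp\{-(\kappa+o(1))N^\gamma\}$.*

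### 3.3 Error Rate

Now let $k=2$ and $r=\eta-f_N=2r_1=-2r_2$. Consider the rule that chooses class 1 when $f_N>\vartheta$, and let $\mathcal B$ be the set where it differs from the Bayes rule. Its excess error is

$$\mathcal E_N(\vartheta)=\int_{\mathcal B}|\eta|\,p ,$$

and we put $\mathcal E_N=\inf_\vartheta\mathcal E_N(\vartheta)$. In Sections 3.3.1 and 3.3.4 we assume that $\ell$ takes both signs.

#### 3.3.1 Upper Bound

After an affine change of variables, $\pm\ell$ has one of the forms $x_1+\tilde\ell(x_2,\dots)$, $x_1x_2+\tilde\ell(x_3,\dots)$, or $x_1^2+\dots+x_n^2-c$ with $c>0$. Integrating first in the displayed variables gives

$$\operatorname{vol}\{|x|\le CR:\ |\ell(x)|\le s\}\le R^{O(1)}s\log(2/s),\qquad 0<s\le1. \tag{14}$$

Take $\vartheta=0$, so that $|\eta|\le|r|$ on $\mathcal B$. The sets $\{Q>I\}$ and $\{|\ell|\le e^{-I}\}$ contribute at most $e^{-I+o(I)}$ to the excess error. On the rest of $\mathcal B$, (11) and (12) give $|\eta|p\le e^{-I+o(I)}/|\eta|$. By (14) and a dyadic decomposition, the integral of $1/|\eta|$ over this part is $R^{O(1)}$. Hence

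$$\mathcal E_N(0)\le e^{-I+o(I)} . \tag{15}$$

#### 3.3.2 Removing the Nearest Poles

Put $\psi=\ell^2+\pi^2$ and $\Theta(s)=\cosh(s/2)/(s^2+\pi^2)$. The function $\Theta$ is entire, vanishes only at $\pm3\pi i,\pm5\pi i,\dots$, and satisfies $|\Theta(s)|\le Ce^{|\operatorname{Re}s|/2}$. We have $\psi\eta=\sinh(\ell/2)/\Theta(\ell)$.

Apply the Harnack argument of Section 3.2.1 to $F(s)=\Theta(\ell(x+sy))/\Theta(\ell(x))$. It shows that $|\psi\eta|\le e^{O(R)}$ on $\mathcal D_J$ for $J=(1-\delta)I(3\pi)$. In every row of Table 1, $\kappa(3\pi)>\kappa(\pi)$. So, by (10), the polynomial

$$G_*=\Pi_N(\psi\eta)-\psi f_N\in\mathcal P_{N+4}$$

satisfies the first of the bounds

$$\|G_*-\psi r\|^2\le e^{-(1+c)I},\qquad \|\psi r\|^2+\|G_*\|^2\le e^{-I+o(I)} . \tag{16}$$

For the second, note that $\psi\le CN^4$ on $\{|x|\le N\}$. Gaussian hypercontractivity (Janson 1997), applied in each class, gives $\|f_N\|_{L^4(p)}\le C3^{N/2}$. By Cauchy–Schwarz, the region $\{|x|>N\}$ contributes at most $C3^Ne^{-cN^2}$ to $\|\psi r\|^2$.

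Since $\psi\ge\pi^2$, the bounds (11), (13) and (16) give, for every fixed $\delta>0$,

$$\langle r,G_*\rangle\ge e^{-I-o(I)},\qquad \int_{Q\le(1+\delta)I}r\,G_*\,p\ge e^{-I-o(I)} . \tag{17}$$

The first inequality shows that $\|\Pi_{N+4}r\|^2\ge e^{-I-o(I)}$. By (2) and (11),

$$\lambda_{N+4}-\lambda_N=e^{-I+o(I)} . \tag{18}$$

#### 3.3.3 Residuals That Are Small on a Shell

Fix $0<\alpha_1<\alpha_2$ and $c_0>0$, and let $\mathcal S=\{\alpha_1I<Q<\alpha_2I\}$. Let $u\perp\mathcal P_N$ and $G\in\mathcal P_{N+4}$ be real, with norms at most one. We prove that, for large $N$,

$$\int_{\mathcal S}|u|\sqrt p\le e^{-c_0I}\quad\Longrightarrow\quad\Big|\int_{Q\le\alpha_1I}u\,G\,p\Big|\le e^{-cI}. \tag{19}$$

The idea is that, after a slight dilation, $G$ can be cut off across the shell without raising its degree.

We use the cutoff functions of Ehrenpreis (Hörmander 1983, Section 1.4). For $n\ge1$, convolve the indicator of $\{Q\le(\alpha_1+\alpha_2)I/2\}$ with $n$ copies of a fixed smooth probability density, rescaled to have support in a ball of radius $cR/n$. The result $\chi$ takes values in $[0,1]$. It equals one near $\{Q\le\alpha_1I\}$ and zero near $\{Q\ge\alpha_2I\}$, and

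$$|\hat\chi(\omega)|\le CR^d\min\Big\{1,\Big(\frac{Cn}{R|\omega|}\Big)^n\Big\}. \tag{20}$$

**Step 1: dilation.** For complex $|w|\le1$, put $t=wR/T$ and

$$\Phi(w)=\int_{Q\le\alpha_1I}u(x)\,G(e^{-t}x)\,p(x)\,dx .$$

This function is holomorphic. On the region of integration, $e^{-t}x-x=O(1)$ and $T|\operatorname{Im}(e^{-t}x)|\le CI|\operatorname{Im}w|$. So (1) and (4) give

$$|\Phi(w)|\le\exp\{CI|\operatorname{Im}w|+o(I)\}. \tag{21}$$

Steps 2 to 4 show that, uniformly in $w$,

$$|\Phi(w)|\le\exp\{-cwI+o(I)\},\qquad 0\le w\le1. \tag{22}$$

By (21) we may assume $w\ge1/R$, so that $t\ge1/T$.

**Step 2: modulation that preserves the degree.** Let $M=N+4$ and $\Omega=\varepsilon tT$, with $\varepsilon$ a small constant. For $\omega\in\mathbb C^d$ put

$$\zeta=\frac{\omega\cdot x}M,\qquad z=\frac{e^{-t}x}{1+i\zeta},\qquad G_\omega(x)=(1+i\zeta)^MG(z).$$

Then $G_\omega\in\mathcal P_M$, and it depends polynomially on $\omega$. Suppose that $|\omega|\le\Omega$, and that either $\omega$ is real or $|x|\le T$. We claim that

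$$|e^{-i\omega\cdot x}G_\omega(x)|\le Y(x):=CN^{d/4}p(x)^{-1/2}e^{-ct|x|^2}. \tag{23}$$

If $\omega$ is real, then $\operatorname{Re}z=sx$ with $0\le s\le e^{-t}$, and $T|\operatorname{Im}z|\le\varepsilon t|x|^2$. If $|x|\le T$, then $|\zeta|\le\varepsilon t$ and $T|z-e^{-t}x|\le C\varepsilon t|x|^2$, while $|\nabla\log p|\le CT$ on the ball of radius $2T$. In both cases

$$|(1+i\zeta)^Me^{-i\omega\cdot x}|\le e^{M|\zeta|^2}\le e^{\varepsilon t|x|^2}.$$

Hence (1) and (4) bound the left side of (23) by $CN^{d/4}p(x)^{-1/2}e^{-(c-C\varepsilon)t|x|^2}$. This proves the claim for small $\varepsilon$. Note that $\|Y\|\le N^{O(1)}$.

**Step 3: cutting off.** Let $n=\lfloor\varepsilon'R\Omega\rfloor\asymp wI$, with $\varepsilon'$ another small constant. Take $\chi$ as in (20) with parameter $n+d+1$, and define

$$\tilde G=(2\pi)^{-d}\int_{\omega\in\mathbb R^d,\ |\omega|\le\Omega/2}\hat\chi(\omega)\,G_\omega\,d\omega\in\mathcal P_M .$$

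By (23), $|\tilde G|\le N^{O(1)}Y$ on $\mathbb R^d$.

Fix $x\notin\mathcal S$ with $|x|\le T$. Let $Z_n(\omega)$ be the degree $n$ Taylor polynomial at zero of $Z(\omega)=e^{-i\omega\cdot x}G_\omega(x)$. By (23) and Cauchy's estimates,

$$|Z-Z_n|\le2^{-n}Y(x)\quad(|\omega|\le\Omega/2),\qquad |Z_n|\le2(2|\omega|/\Omega)^nY(x)\quad(|\omega|\ge\Omega/2).$$

As $\chi$ is constant near $x$, Fourier inversion gives

$$(2\pi)^{-d}\int_{\mathbb R^d}\hat\chi(\omega)e^{i\omega\cdot x}Z_n(\omega)\,d\omega=Z(0)\chi(x)=\chi(x)G(e^{-t}x).$$

By (20), the part of this integral over $|\omega|>\Omega/2$ is at most $N^{O(1)}(C\varepsilon')^nY(x)$. For small $\varepsilon'$ we conclude that

$$|\tilde G(x)-\chi(x)G(e^{-t}x)|\le N^{O(1)}2^{-n}Y(x).$$

Integrate against $up$, using $|\tilde G|\le N^{O(1)}Y$ on $\mathcal S$ and on $\{|x|>T\}$. The hypothesis of (19) gives

$$\Big|\int u\,\tilde G\,p-\Phi(w)\Big|\le N^{O(1)}\big(2^{-n}+e^{-c_0I}+e^{-ctN}\big). \tag{24}$$

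**Step 4: the four extra degrees.** Let $s_0$ be a sufficiently small constant multiple of $t$. By (1) and the bound on $\tilde G$, we have $\|\tilde G((1+s)\,\cdot)\|\le N^{O(1)}$ for $0\le s\le s_0$. Since $u\perp\mathcal P_N$,

$$\int u(x)\,\tilde G((1+s)x)\,p(x)\,dx=(1+s)^{N+1}P(s)$$

for a polynomial $P$ of degree at most three. Thus $|P|\le N^{O(1)}e^{-Ns_0/4}$ on $[s_0/2,s_0]$. Interpolation at four equally spaced points gives $|P(0)|\le N^{O(1)}e^{-ctN}$. As $tN=wRT\ge wI$, this and (24) prove (22).

**Step 5: return to $w=0$.** Subtract a suitable $o(1)$ from $I^{-1}\log|\Phi|$. We obtain a subharmonic function $v$ with $v\le C|\operatorname{Im}w|$ on the closed unit disc and $v\le-cw$ on $[0,1]$. On the upper half-disc, compare it with the harmonic function

$$\Psi(w)=\frac c\pi\operatorname{Im}(w\log w)-c\operatorname{Re}w+c\operatorname{Re}w^2+(C+2c)\operatorname{Im}w .$$

We have $\Psi\ge-cw$ on $[0,1]$ and $\Psi\ge0$ on $[-1,0]$. On the arc, the first two terms sum to at least $-c$, so $\Psi\ge C\operatorname{Im}w$. Hence $v\le\Psi$ on the upper half-disc. In the same way, $v(w)\le\Psi(\bar w)$ on the lower one.

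Averaging over the circle $|w|=s$ gives

$$v(0)\le\frac{2c}{\pi^2}\,s\log s+O(s).$$

For a small fixed $s$, the right side is a negative constant. This proves (19).

#### 3.3.4 Lower Bound

Suppose that $\mathcal E_N(\vartheta)\le e^{-(1+8\delta)I}$ along a subsequence, for some $\delta\in(0,1/4)$ and thresholds $\vartheta=\vartheta_N$. We show that $r$ is then small on a shell.

Eventually $|\vartheta|\le2$. Indeed, $\|f_N-\eta\|\to0$, so otherwise the rule would be constant outside a set of probability $o(1)$, and constant rules have positive excess error.

Let $\mathcal S=\{(1+5\delta)I<Q<(1+6\delta)I\}$. A difference of two cutoffs (20) with $n=\lceil I\rceil$ gives a function $0\le\phi\le1$ that equals one on $\mathcal S$ and vanishes unless $(1+4\delta)I\le Q\le(1+7\delta)I$.

Since $r\ell\perp\mathcal P_{N-2}$, (6) and (16) give $|\int r\ell\,e^{i\xi\cdot x}p|\le e^{-cN}$ for $\sigma(\xi)\le T/2$. The integral of $|\hat\phi|$ over the remaining frequencies is at most $N^{O(1)}(CR/T)^n$. Therefore

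$$\Big|\int r\,\ell\,\phi\,p\Big|\le e^{-2I}.$$

Outside $\mathcal B$ we have $(f_N-\vartheta)\ell\ge0$, so

$$\int|(f_N-\vartheta)\ell|\,\phi p\le\int(f_N-\vartheta)\ell\,\phi p+2\int_{\mathcal B}|(f_N-\vartheta)\ell|\,\phi p .$$

Substitute $f_N-\vartheta=(\eta-\vartheta)-r$, where $|\eta-\vartheta|\le3$. This gives

$$\int|r\ell|\,\phi p\le12\int|\ell|\,\phi p+e^{-2I}+2\|r\|\Big(\int_{\mathcal B}\ell^2\phi\,p\Big)^{1/2}\le e^{-(1+4\delta)I+o(I)} .$$

The last step uses (1), (11), and the bound $\ell^2\le R^{O(1)}|\eta|$ on the support of $\phi$.

Put $u=r/\|r\|$. By (13), $\|r\|\ge e^{-I/2-o(I)}$. On $\mathcal S$ we have $p^{-1/2}\le e^{(1+6\delta)I/2+o(I)}$. Hence

$$\int_{\mathcal S}|u\ell|\sqrt p\le e^{-\delta I+o(I)} .$$

The part of $\mathcal S$ where $|\ell|>e^{-\delta I/2}$ thus contributes at most $e^{-\delta I/2+o(I)}$ to $\int_{\mathcal S}|u|\sqrt p$. By (14) and Cauchy–Schwarz, the rest contributes at most $e^{-\delta I/4+o(I)}$.

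So (19) applies with $c_0=\delta/5$ and $G=G_*/\|G_*\|$. Together with (11) and (16), it gives

$$\Big|\int_{Q\le(1+5\delta)I}r\,G_*\,p\Big|\le e^{-(1+c)I+o(I)},$$

which contradicts (17). Hence $\mathcal E_N\ge e^{-I-o(I)}$. With (15), (18) and Theorem 3.1, this completes the proof of our last result.

**Theorem 3.3.** *Consider two distinct nonsingular normal classes in $\mathbb R^d$ with positive priors, and let $\gamma$ and $\kappa=\kappa(\pi)$ be as in Table 1.*

*(i) The increments of the eigenvalue satisfy $\lambda_{N+4}-\lambda_N=\exp\{-(\kappa+o(1))N^\gamma\}$.*

*(ii) If $\ell$ takes both signs, then*

$$\mathcal E_N=\exp\{-(\kappa+o(1))N^\gamma\}=(\lambda_\infty-\lambda_N)^{1+o(1)} .$$

*The threshold zero for $f_N=\Pi_N\eta$ attains this rate.*

## 4 Numerical Examples

Table 2 evaluates the constants for three bivariate models with equal priors. Scenarios 1 and 2 are those of Kim, Lee and Liang (2020), and Scenario 3 has a parabolic boundary. The entries come from Table 1, without simulation.

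**Table 2.** Rates in three scenarios.

| Scenario | Means | Covariances | Parameters | $\gamma$ | $\kappa$ |
|---|---|---|---|---|---|
| 1 | $(0.6,0.9)$, $(-1,-1.2)$ | both $\mathrm{Id}$ | $\beta^2=6.97$ | $1/2$ | $2.38$ |
| 2 | both $0$ | $\operatorname{diag}(2,0.2)$, $\operatorname{diag}(0.2,2)$ | $g^2=8.1$ | $1/3$ | $2.54$ |
| 3 | $(0,\frac12)$, $(0,-\frac12)$ | $\mathrm{Id}$, $\operatorname{diag}(\frac12,1)$ | $a=\frac12,\ \beta=1$ | $2/5$ | $4.73$ |

The degree needed to bring the quotient within $\epsilon$ of its limit is asymptotic to $\{\kappa^{-1}\log(1/\epsilon)\}^{1/\gamma}$. It grows as the square of the logarithm in Scenario 1 and as its cube in Scenario 2.

In those two scenarios, the discriminants of degree one and two, respectively, give the Bayes rule exactly. Theorem 3.3(ii) shows that at every sufficiently large degree no threshold does so, although the quotient is larger.

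Kim, Lee and Liang suggest choosing the degree by watching the increments of $\lambda_N$. By symmetry, every second increment is zero in both of their scenarios, so a single increment can mislead. By Theorem 3.3(i), the increment over four degrees always has the same exponential rate as the whole remaining gap.

## 5 Discussion

For normal classes, the convergence of polynomial discriminants is governed by the balance in (7). A zero of the mixture density obstructs approximation when it is close to real space and also lies over a region of appreciable probability. Along parabolic and hyperbolic boundaries the zeros approach real space at infinity, which slows the convergence.

The eigenvalue equation of Kim, Lee and Liang needs only finite moments, whereas our two-sided rates use normality. The upper bound extends further. If each class is a finite mixture of nonsingular normals, its posterior is a linear combination of the posteriors of the distinct components. Then (2) and (11) give $\Lambda_\infty-\Lambda_N\le e^{-cN^{1/3}}$ for large $N$, and Scenario 2 shows that the exponent $1/3$ cannot be raised in that generality.

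The results concern a fixed population and the inhomogeneous kernel, and the $o(1)$ terms are not quantified. The error rate has been determined for two classes only. Whether it matches the gap in the quotient for three or more classes remains open.
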